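# The Minimax Regret of Online Clustering of Linear Bandits with Stochastic Arm Sets

Claude

*Autonomous unpublished manuscript*

In online clustering of bandits (CB), $u$ users share $m$ unknown preference vectors in $\mathbb R^d$. Standard guarantees need a gap between clusters and an eigenvalue condition on the arms. We determine the worst-case regret when both conditions are dropped. Users arrive uniformly, arm sets are i.i.d. from an arbitrary unknown law, and mean rewards are within $\epsilon_*$ of linear. For every fixed $m\ge2$, the minimax regret over $T$ rounds is, up to powers of $\log T$,

$$
\min\Big\{T,\ \big(d+d^{5/8}u^{1/4}+\sqrt u\big)\sqrt T+\epsilon_*\sqrt d\,T\Big\}.
$$

The term $d^{5/8}u^{1/4}\sqrt T$ shows that learning the preference vectors and the cluster labels together is polynomially harder than learning either one given the other. It is needed even for two clusters and a fixed arm set. Our matching algorithm runs a noisy power method that projects onto the convex hull of the arms.

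## 1 Introduction

CB [2] pools the feedback of similar users without being told who they are. Wang's thesis [1] develops it under misspecification, corruption and preference feedback. Those analyses first bound the time needed to separate the clusters and then treat each cluster as one bandit. The first stage depends on a cluster gap and on an eigenvalue of the arm distribution. When either is small, the bounds say nothing about the cost of not knowing the clusters.

Fix $m$ and let $\epsilon_*=0$. A learner who knows the labels pays $d\sqrt T$ to learn the vectors. A learner who knows the vectors pays $\sqrt{uT}$ to learn the labels. For orthogonal arms [4], and for the unit ball with diverse users [9], the costs of the two tasks simply add. For general arm sets, the best bound we know of is $\tilde O(d\sqrt T+\sqrt{duT})$ [7], which charges every user for exploring all $d$ dimensions.

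> *What is the true price of an unknown clustering in linear bandits?*

Neither rate is the answer.

### 1.1 Our Contributions

**A new lower bound.** We prove that regret $\tilde\Omega(d^{5/8}u^{1/4}\sqrt T)$ is unavoidable (Theorem 1). This rules out the additive rate.

**A matching algorithm.** We give Projected Power Clustering of Bandits (PP-CLUB), which attains the lower bound up to a polynomial in $m$ and $\log T$ (Theorem 2). For fixed $m$, it improves on $d\sqrt T+\sqrt{duT}$ by a factor of up to $\sqrt d$.

**Two sharp thresholds.** In the worst case, unknown labels are free exactly when $u\lesssim d^{3/2}$, and unknown vectors are free exactly when $u\gtrsim d^{5/2}$, up to logarithms.

| Work | Arm sets | Further assumptions | Regret (fixed $m$, $\epsilon_*=0$, no logarithms) |
|---|---|---|---|
| [1, 2, 3] | i.i.d. | gap $\gamma$, eigenvalue parameter $\lambda$ | $u\,\mathrm{poly}(d,1/\gamma,1/\lambda)+d\sqrt T$ |
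| [4] | standard basis | none | $\sqrt{(d+u)T}$ |
| [9] | unit ball | diverse users | $d\sqrt T+\sqrt{uT}$ |
| [7] | adversarial | none | $d\sqrt T+\sqrt{duT}$ |
| **Theorems 1 and 2** | i.i.d., any law | none | $\big(d+d^{5/8}u^{1/4}+\sqrt u\big)\sqrt T$ |

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F,\|\cdot\|_{\rm op}$ for the Frobenius and operator norms. The symbol $\lesssim$ hides absolute constants, and $C$ denotes a large absolute constant. Throughout,

$$
D=d^2+d^{5/4}\sqrt u+u .
$$

## 2 Literature Review

**Clustering of bandits.** Gentile, Li and Zappella [2] introduced CB and asked whether its statistical assumptions can be removed. Li et al. [3] weaken them, but their bounds still depend on the gap and on a diversity parameter. Chapter 5 of [1] adds misspecification, gives the lower bound $\epsilon_*\sqrt d\,T$, and asks for a tighter one. For orthogonal arms, see Pal et al. [5], Lee et al. [4], and the recent work of Lu and Zhang [6] on optimal regret.

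**Shared representations.** Clustered preferences form a matrix of rank at most $m$. Hu et al. [7] treat low rank with arbitrary arm sets, serving all users in parallel. For fixed rank, their lower bound is $d\sqrt T+\sqrt{uT}$. Yang et al. [8, 9] treat ellipsoidal arm sets with diverse users.

**Techniques we borrow.** The algorithm draws on:

- the noisy power method [12], and the benefit of adaptivity for quadratic bandit feedback on the ball [10, 11];
- products of independent estimates from the same user [13];
- determinant doubling for spanners [14];
- the reduction from stochastic arm sets to fixed actions [15].

The lower bound uses truncated likelihood ratios, as in query lower bounds for PCA [16]. It also applies hypercontractivity to two large sets, in the spirit of [17]. The main new ingredients are Lemma 3 and Lemma A.2, which meet at the same exponent.

## 3 Problem Setup

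In round $t$, a user $i_t\in[u]$ arrives with a finite nonempty arm set $\mathcal A_t$ in the unit ball of $\mathbb R^d$. The learner picks $x_t\in\mathcal A_t$ and observes $r_t\in[-1,1]$. Given the past, the law of $r_t$ depends only on $(i_t,x_t)$. Its mean is $f_{i_t}(x_t)$.

**Assumption 1 (Clusters).** User $i$ has an unknown vector $\theta_i$ with $|\theta_i|\le1$. At most $m$ of these vectors are distinct.

**Assumption 2 (Uniform arrival).** The users $i_t$ are i.i.d. and uniform on $[u]$.

**Assumption 3 (Stochastic arm sets).** The sets $\mathcal A_t$ are i.i.d. from an unknown law, independently of the arrivals.

**Assumption 4 (Bounded misspecification).** For all $i$ and $x$, $|f_i(x)-\langle\theta_i,x\rangle|\le\epsilon_*$.

The learner knows $d,u,m,T$ and $\epsilon_*$. Its regret is

$$
R(T)=\mathbb E\sum_{t=1}^T\Big(\max_{x\in\mathcal A_t}f_{i_t}(x)-f_{i_t}(x_t)\Big).
$$

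Let $R^*(T)$ be the infimum over learners of the supremum of $R(T)$ over instances. We assume $d,m,T\ge2$.

**Remark 1.** Assumption 3 allows a fixed arm set and any number of arms. The deviations from linearity may differ within a cluster, as in [1], but here they do not vary with time.

## 4 Lower Bound

**Theorem 1 (Regret lower bound).** There are absolute constants $c,T_0>0$ such that

$$
R^*(T)\ge \frac{c}{(\log T)^{5/4}}\min\big\{T,\ \sqrt{DT}+\epsilon_*\sqrt d\,T\big\}. \tag{1}
$$

Suppose further that $T\ge\max\{T_0,u\}$ and $\sqrt d\ge101\log T$. Then there is a fixed arm set on which every learner has

$$
R(T)\ge c\min\big\{T,\ d^{5/8}u^{1/4}\sqrt{T/\log T}\big\} \tag{2}
$$

for some exactly linear instance with two clusters $\pm\theta$.

*Proof sketch.* Take about $e^{\sqrt d}$ random unit vectors and their negatives as arms. Let $\theta$ be $\Delta$ times one of them, and give each user a random sign. A typical arm has mean about $\Delta/\sqrt d$. The signs cancel the first-order information, so typical arms reveal only about $T^2\Delta^4/(ud^2)$ nats about $\theta$. Comparing this with $\sqrt d$ gives (2).

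The difficulty is that partial knowledge might lead the learner to atypically informative arms. On the unit ball it does. We show that on our arm set it does not, until order $\sqrt d$ nats have been collected. The full proof is in Appendix A.

## 5 Algorithm

Put

$$
q=\lceil C_0m\log T\rceil,\qquad \Delta=q^7\big(\sqrt{D/T}+\epsilon_*\sqrt d\big),
$$

where the absolute constant $C_0$ is chosen after all others. If $\Delta>1$, our regret bound is trivial. We therefore assume $\Delta\le1$, which implies $q,d,u\le T$.

**Actions.** Let $\Phi$ be a $(1/T)$-net of the unit ball of size at most $(3T)^d$. The *action* $\phi\in\Phi$ recommends the arm maximizing $\langle\phi,x\rangle$, with ties broken lexicographically. Let $\mu_\phi$ be the mean of the recommended arm.

**Sweeps.** A *sweep* fixes one action per user and runs until every user has appeared. Only each user's first reward is kept. A sweep thus supplies one independent *pull* per user.

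### 5.1 Estimation within a Group

Consider at most $u$ users and a finite set $B$ of actions, identified with known feature vectors. The preference matrix $\Theta$ has rows $\theta_i$, has rank at most $m$, and satisfies $|\langle\theta_i,a\rangle|\le1$ on $B$. A pull of $a$ for user $i$ has a fixed law on $[-1,1]$ whose mean is within $\eta$ of $\langle\theta_i,a\rangle$.

Work in the span of $B$. By Lemma D.1, after a change of coordinates there is a distribution $\pi$ on $O(d\log T)$ actions with

$$
\mathbb E_{z\sim\pi}zz^\top=\frac{I}{2d},\qquad |a|\le1\quad(a\in B). \tag{3}
$$

Let $K=\operatorname{conv}(B\cup-B)$, and let $P_K$ be Euclidean projection onto $K$. For a vector $\theta$ and a matrix $M$ with rows $M_i$, define

$$
\|\theta\|_B=\max_{a\in K}\langle\theta,a\rangle,\qquad \|M\|_{2,B}^2=\sum_i\|M_i\|_B^2 .
$$

Let $\mathcal M$ be the set of matrices of rank at most $m$ whose rows have $B$-norm at most one.

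Given an estimate $\hat\Theta\in\mathcal M$, subtract its prediction from every reward. The resulting *residual rewards* lie in $[-2,2]$ and measure $R=\Theta-\hat\Theta$. For an integer $n$, we use three measurements, each with fresh pulls.

- **Probe$(x,L)$** estimates $Rx$. Fix a representation of $x\in K$ as the mean of a random signed action. For each user and each of $n$ slots, with probability $1/L$ draw such an action and pull it. Return $L/n$ times each user's sum of signed residual rewards. We omit $L$ when it equals one.
- **Back$(w)$** estimates $R^\top w$. For each user $i$, each of $n$ slots and each $z$, independently pull $z$ with probability $\pi(z)$. Return $(2d/n)\sum w_i\,r\,z$, summed over these pulls, where $r$ is the residual reward.
- **Gram$(x_1,\dots,x_k;L)$** returns a symmetric matrix. For $j\le j'$, its entry is the median of $\lceil C\log T\rceil$ independent copies of $\langle\mathrm{Probe}(x_j,L),\mathrm{Probe}(x_{j'},L)\rangle$.

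The constants $C_1,C_2$ below are fixed in Appendix B.

> **Algorithm 1: Refine$(\hat\Theta,E)$**
>
> Set $h^2=E/q^3$ and $\zeta=h^2/d$. Start with an empty list $x_1,\dots,x_k$. Repeat Lines 1–4 at most $q$ times.
>
> 1. **Design candidates.** For $L=1,2,4,\dots$, up to the first value at least $q^3d$, draw $\lceil CL\log T\rceil$ actions from $\pi$ and label them $L$.
> 2. **Projection candidates.** Compute $\hat H=\mathrm{Gram}(x_1,\dots,x_k;1)$. For each pair $(\gamma^2,c)$ in an orthonormal eigendecomposition of $\hat H+\zeta I$, generate $\lceil C\log T\rceil$ independent candidates
> $$x=P_K\Big(\frac{C_2\,\mathrm{Back}(y)}{4C_1(\gamma+h)^2}\Big),\qquad y=\sum_jc_j\,\mathrm{Probe}(x_j).$$
> Label them $1$.
> 3. **Test.** For each candidate $x$ with label $L$, compute $\hat M=\mathrm{Gram}(x,x_1,\dots,x_k;L)$. Accept $x$ if $\min_{|c|\le1}(1,-c)^\top\hat M(1,-c)\ge5L\zeta$.
> 4. Append one accepted candidate to the list. If there is none, leave the loop.
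> 5. **Output.** Let $Y$ have columns $\mathrm{Probe}(x_j)$, and let $(w_j)$ be an orthonormal basis of its column space. Let $v_j$ be the metric median (Lemma D.4) of $\lceil C\log T\rceil$ copies of $\mathrm{Back}(w_j)$. Return a point of $\mathcal M$ nearest to $\hat\Theta+\sum_jw_jv_j^\top$ in $\|\cdot\|_{2,B}$.

The routine **Estimate$(n,\eta)$** starts from $\hat\Theta=0$ and $E=u$. While $E\ge q^{10}(D/n+ud\eta^2)$, it replaces $\hat\Theta$ by Refine$(\hat\Theta,E)$ and halves $E$. It aborts and returns zero if a step is undefined or would take it beyond $q^8n$ sweeps.

### 5.2 Elimination with Regrouping

Estimate requires a common action set. Eliminating actions separately for each user would destroy that structure. PP-CLUB therefore chooses at most $m$ action sets after each level, in agreement with most of the estimates from every level so far.

> **Algorithm 2: PP-CLUB**
>
> Set $B_i^1=\Phi$ for all $i$. For $\ell=1,2,\dots$, until round $T$, put
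> $$\delta_\ell=2\cdot4^{1-\ell},\qquad U_\ell=u\Delta/\delta_\ell,\qquad n_\ell=\lceil T\Delta/(u\delta_\ell)\rceil .$$
> During level $\ell$, user $i$ receives only actions in $B_i^\ell$.
>
> 1. Run $n_\ell$ sweeps. Compute empirical means $\hat\mu_\phi$, for all $\phi\in\Phi$, from the first $un_\ell$ arm sets observed in them.
> 2. Group users with equal $B_i^\ell$. In parallel, run Estimate$(n_\ell,\eta_\ell)$ on each group with features $\hat\mu_\phi$, where $\eta_\ell=\epsilon_*+C\sqrt{d\log T/(un_\ell)}$.
> 3. On $B_i^\ell$, set $\hat g_i(\phi)=\max_{\phi'\in B_i^\ell}\langle\hat\theta_i,\hat\mu_{\phi'}-\hat\mu_\phi\rangle$. Let $S_i^{\ell,-}=\{\hat g_i\le\delta_\ell/2\}$ and $S_i^{\ell,+}=\{\hat g_i\le2\delta_\ell\}$.
> 4. Choose nonempty sets $B_i^{\ell+1}\subseteq\Phi$, at most $m$ of them distinct, such that:
>    - $S_i^{\ell,-}\subseteq B_i^{\ell+1}$ for all but at most $U_\ell$ users;
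>    - for each $s\le\ell$, $B_i^{\ell+1}\subseteq S_i^{s,+}$ for all but at most $U_s$ users.
>
>    If no such choice exists, use $\Phi$ for everyone.

## 6 Theoretical Analysis

**Theorem 2 (Regret upper bound).** Under Assumptions 1–4, PP-CLUB satisfies

$$
R(T)\le(Cm\log T)^{18}\Big[\big(d+d^{5/8}u^{1/4}+\sqrt u\big)\sqrt T+\epsilon_*\sqrt d\,T\Big].
$$

**Discussion and Comparison.** Since $R(T)\le2T$ always holds, Theorems 1 and 2 determine $R^*(T)$ up to logarithms for every fixed $m$. For $\epsilon_*=0$ and $T\ge D$, there are three regimes.

| Number of users | Minimax regret | Interpretation |
|---|---|---|
| $u\le d^{3/2}$ | $d\sqrt T$ | as if the labels were known |
| $d^{3/2}\le u\le d^{5/2}$ | $d^{5/8}u^{1/4}\sqrt T$ | the two tasks interact |
| $u\ge d^{5/2}$ | $\sqrt{uT}$ | as if the vectors were known |

We have not optimized the power of $m\log T$.

The proof rests on two lemmas. The first shows that projection extracts a weak signal from much larger noise, whatever the shape of $K$.

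**Lemma 3 (Progress by projection).** Let $K$ be a compact, convex, centrally symmetric subset of the unit ball, and let $s,\sigma>0$. Suppose that

$$
\max_{a\in K}\langle a,\theta\rangle\ge s,\qquad |g|\le\sigma,\qquad |e|\le s/16 .
$$

With $\kappa=s/(4\sigma^2)$,

$$
\big\langle P_K(\kappa(\theta+g+e)),\theta\big\rangle\ge\min\Big\{\frac s2,\ \langle P_K(\kappa g),\theta\rangle+\frac{s^3}{512\sigma^2}\Big\}.
$$

**Lemma 4 (Estimation error).** For $1\le n\le T$, with probability at least $1-T^{-5}$, Estimate$(n,\eta)$ does not abort and returns $\hat\Theta$ with

$$
\|\hat\Theta-\Theta\|_{2,B}^2\le q^{10}\big(D/n+ud\eta^2\big).
$$

*Proof sketch.* Suppose that $R$ has rank one and $\max_{a\in K}|Ra|=h$. The design supplies a point $x$ with $\gamma=|Rx|\gtrsim h/\sqrt d$. For small $\gamma$, the vector Back(Probe$(x)$) has signal level $s=\gamma h$ and squared noise length $\sigma^2\approx d^2u/n^2$. Lemma 3 then gives a point $x'$ with

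$$
|Rx'|\gtrsim\gamma^2h^3n^2/(d^2u).
$$

This exceeds $\gamma$ from the first step onward if $h^2\gtrsim d^{5/4}\sqrt u/n$. The full proofs are in Appendices B and C.

## 7 Conclusion and Future Work

For a fixed number of clusters, we have determined the minimax regret of CB with stochastic arm sets, up to logarithms, in $d$, $u$, $T$ and $\epsilon_*$ simultaneously. Three questions are left open here. Our bounds do not match in $m$. PP-CLUB is not computationally efficient. Finally, the hard instance has about $e^{\sqrt d}$ arms, and we do not determine the rate as a function of the number of arms.

---

## Appendix A: Proof of Theorem 1

We use priors over instances and condition on the learner's random seed. All rewards are in $\{\pm1\}$.

### A.1 Random Signs and the Standard Terms

**Lemma A.1.** Let $\omega_1,\dots,\omega_u$ be independent uniform signs. Suppose that $r_t$ has mean $\omega_{i_t}\mu_t$, where $\mu_t$ is determined by the past and $i_t$, and $|\mu_t|\le\bar\mu\le1/2$. Let $p_t$ be the posterior mean of $\omega_{i_t}$ before $r_t$ is observed. Then $\mathbb Ep_t^2\le T\bar\mu^2/u$. The KL divergence of the history from its law under fair-coin rewards is at most $T^2\bar\mu^4/u$.

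*Proof.* The posterior factorizes over users. A reward $r$ updates the current user's posterior mean from $p$ to $(p+\mu_tr)/(1+\mu_tpr)$. This is a martingale step with variance

$$
\frac{\mu_t^2(1-p^2)^2}{1-\mu_t^2p^2}\le\bar\mu^2 .
$$

Hence the expected sum of the $u$ squared posterior means is at most $T\bar\mu^2$ at all times. Uniform arrival gives the first claim.

The predictive mean of $r_t$ is $\mu_tp_t$, so its KL divergence from a fair coin is at most $\mu_t^2p_t^2$. The chain rule gives the second claim. ∎

Three of the terms in (1) come from standard constructions.

- **Users.** Use arms $\pm e_1$ and $\theta_i=\omega_i\alpha e_1$, with $\alpha=\frac12\min\{1,\sqrt{u/T}\}$. By Lemma A.1, the expected reward is at most $\alpha\,\mathbb E|p_t|\le\alpha/2$. The regret is therefore $\gtrsim\min\{T,\sqrt{uT}\}$.
- **Dimension** (cf. [22]). Use the arms $\mathcal C=\{\pm d^{-1/2}\}^d$ and a common $\theta$ uniform on $\alpha\mathcal C$, with $\alpha=c\min\{1,d/\sqrt T\}$. Flipping one coordinate of $\theta$ changes the law of the history by KL divergence $O(T\alpha^2/d^2)$. For small $c$, each coordinate of each recommendation is thus wrong with constant probability, at cost $2\alpha/d$. The regret is $\gtrsim\min\{T,d\sqrt T\}$.
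- **Misspecification** (as in [18]). A random choice gives $2T$ distinct unit vectors with pairwise inner products at most $\rho=C\sqrt{\log T/d}$ in absolute value. Let $\theta$ be $\alpha=\min\{1,\epsilon_*/\rho\}$ times a uniformly chosen one. Let the deviations cancel the means of all other arms. The learner ever pulls the good arm with probability at most $1/2$, so its regret is at least $\alpha T/2$.

If $T<T_0$, or $u>T$, or $\sqrt d<101\log T$, the first construction also covers the term $d^{5/8}u^{1/4}\sqrt T$ within the factor allowed in (1). It remains to prove (2).

### A.2 Construction of the Arm Set

Set

$$
N=\lfloor e^{\sqrt d}\rfloor,\quad \Lambda=N^{1/8},\quad \tau=5\sqrt{\log T},\quad \beta=T^{-4},\quad
\alpha=\min\Big\{\frac12,\frac{d^{5/8}u^{1/4}}{4\tau\sqrt T}\Big\}.
$$

Then $N\ge T^{100}$ and $\tau/\sqrt d\le1/2$.

The arms are $\pm a_1,\dots,\pm a_N$, with $a_j\in\mathcal C$ chosen below. Draw $J$ uniformly from $[N]$, draw independent uniform signs $\omega_i$, and set $\theta_i=\omega_i\alpha a_J$. When $-a_j$ is played, record the index $j$ and the negated reward. A history is then a sequence $\mathsf h=(i_s,j_s,y_s)_{s\le t}$.

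For $v\in\mathcal C$, the likelihood ratio of direction $v$ against fair coins is

$$
L_{\mathsf h}(v)=\prod_{i=1}^u\ \frac12\sum_{\omega=\pm1}\ \prod_{s:\,i_s=i}\big(1+\omega\alpha\langle a_{j_s},v\rangle y_s\big).
$$

Call $x$ and $v$ *close* if $|\langle x,v\rangle|>\tau/\sqrt d$. Call $v$ *alive* at $\mathsf h$ if it is close to no arm played in $\mathsf h$, and its likelihood ratio is at most $\Lambda$ on $\mathsf h$ and all its prefixes.

Let $\ell_{\mathsf h}(v)=L_{\mathsf h}(v)\mathbf 1\{v\text{ alive at }\mathsf h\}$. Then $\ell_{\mathsf h}\le\Lambda$, and one more round multiplies $\ell_{\mathsf h}$ by at most two. Define

$$
Z_{\mathsf h}=\frac1N\sum_j\ell_{\mathsf h}(a_j),\qquad
W_{\mathsf h}(x)=\frac1N\sum_j\ell_{\mathsf h}(a_j)\mathbf 1\{a_j\text{ close to }x\}.
$$

The arms that look promising after $\mathsf h$ are

$$
F_{\mathsf h}=\{j:\ W_{\mathsf h}(a_j)>\beta(1+Z_{\mathsf h})\}.
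$$

**Lemma A.2 (Few promising arms).** There are $a_1,\dots,a_N\in\mathcal C$ such that $F_\emptyset$ is empty and $F_{\mathsf h}$ has at most $4T$ elements for every history of length at most $T$.

*Proof.* Draw the $a_j$ independently and uniformly. There are at most $2(2uN)^T\le N^{2T}$ histories. Fix one and condition on the vectors it uses. This determines the function $\ell_{\mathsf h}$. Let $\bar Z$ and $\bar W(x)$ be the versions of $Z_{\mathsf h}$ and $W_{\mathsf h}(x)$ that average over all of $\mathcal C$.

**Step 1: the set $G=\{x\in\mathcal C:\bar W(x)>\frac\beta2(1+\bar Z)\}$ has uniform measure $\mu(G)\le N^{-2}$.**

Let $\rho=\tau/\sqrt d$ and $k_\rho(x,v)=\prod_{l=1}^d(1+\rho d\,x_lv_l)$. This kernel is increasing in $\langle x,v\rangle$. If $\langle x,v\rangle\ge\rho$, then

$$
\log k_\rho(x,v)\ge d\Big[\tfrac{1+\rho}2\log(1+\rho)+\tfrac{1-\rho}2\log(1-\rho)\Big]\ge\frac{d\rho^2}2=\frac{\tau^2}2 .
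$$

Hence $\mathbf 1\{x,v\text{ close}\}\le e^{-\tau^2/2}\big(k_\rho(x,v)+k_\rho(x,-v)\big)$.

Suppose that $\mu(G)>N^{-2}$. Lemma D.3 gives

$$
\mathbb E[\mathbf 1_G\bar W]\le2e^{-\tau^2/2}\big(\mu(G)\,\Lambda^\rho\bar Z\big)^{1/(1+\rho)}
\le2e^{-\tau^2/2}(N^2\Lambda)^\rho\,\mu(G)(1+\bar Z).
$$

Now $(N^2\Lambda)^\rho\le e^{3\tau}$, and $2e^{-\tau^2/2+3\tau}\le\beta/2$ for $T\ge T_0$. This contradicts the definition of $G$. For the empty history $\bar W$ is constant, so $G$ is empty.

**Step 2: few arms lie in $G$.** The vectors not used in $\mathsf h$ are independent of $G$. At least $3T$ of them lie in $G$ with probability at most $N^{3T}N^{-6T}=N^{-3T}$.

**Step 3: the averages are accurate.** Fix $j$ and condition on $a_j$ as well. The conditioned vectors contribute at most $(T+1)\Lambda/N\le\beta/8$ to each average. Hoeffding's inequality for the others gives

$$
W_{\mathsf h}(a_j)\le\bar W(a_j)+\beta/4,\qquad Z_{\mathsf h}\ge\bar Z-\beta/4,
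$$

except with probability $2e^{-\sqrt N}$. Under these inequalities, $a_j\notin G$ implies $j\notin F_{\mathsf h}$.

The total failure probability over all histories and indices is at most $N^{-T}+2N^{2T+1}e^{-\sqrt N}<1$. Outside that event, $F_{\mathsf h}$ contains at most $T$ used indices and $3T$ unused ones. ∎

### A.3 Proof of (2)

Fix the arms of Lemma A.2 and any learner. Let $\mathsf h_s$ be the history after $s$ rounds, and abbreviate $F_{\mathsf h_s}$ to $F_s$, with $F_{-1}=\emptyset$. Let $\mathbb E_0$ denote expectation under fair-coin rewards, so that $\mathbb E_0Z_{\mathsf h_s}\le1$.

If the learner ever plays an arm close to $a_J$, one of two events occurs.

**Event 1: the likelihood ratio of $a_J$ exceeds $\Lambda$ before the first such play.**

Condition on $J$. Modify the instance so that arms close to $a_J$ have mean zero. This does not change the probability of the event.

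Lemma A.1 applies to the modified instance with $\bar\mu=\alpha\tau/\sqrt d$. Its KL divergence from fair coins is thus at most $\sqrt d/256$. Under fair coins, its likelihood ratio ever exceeds $\Lambda$ with probability at most $1/\Lambda$, by Ville's inequality. By data processing, Event 1 has probability at most

$$
\frac{\sqrt d/256+\log2}{\log\Lambda}\le\frac14 .
$$

**Event 2: some $a_{j_t}$ is close to $a_J$, and $a_J$ is alive at $\mathsf h_{t-1}$.**

For $0\le s<T$, define

$$
V_s=(F_s\setminus F_{s-1})\cup(\{j_{s+1}\}\setminus F_s).
$$

This set is determined by $\mathsf h_s$ and $i_{s+1}$. On Event 2, $j_t$ belongs to $V_s$ for some $s<t$, and $a_J$ is alive at $\mathsf h_s$.

If $j\in F_s\setminus F_{s-1}$, then $s\ge1$ and

$$
W_{\mathsf h_s}(a_j)\le2W_{\mathsf h_{s-1}}(a_j)\le2\beta(1+Z_{\mathsf h_{s-1}}).
$$

If $j\notin F_s$, then $W_{\mathsf h_s}(a_j)\le\beta(1+Z_{\mathsf h_s})$. A change of measure and a union bound give

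$$
\mathbb P(\text{Event 2})\le\sum_{s<T}\mathbb E_0\sum_{j\in V_s}W_{\mathsf h_s}(a_j)\le T(16T\beta+2\beta)\le\frac14 .
$$

So with probability at least $1/2$, no arm played is close to $a_J$. Every round then has regret at least $\alpha/2$. The expected regret is at least $\alpha T/4$, which proves (2). ∎

## Appendix B: Proofs of the Key Lemmas

### B.1 Proof of Lemma 3

Put

$$
x_0=P_K(\kappa g),\qquad x_1=P_K(\kappa(\theta+g+e)),\qquad p=\kappa g-x_0,\qquad w=x_1-x_0 .
$$

The optimality condition for $x_0$ gives, for every $a\in K$,

$$
\langle p,a\rangle\le\langle p,x_0\rangle\le\frac{|p+x_0|^2}4\le\frac{\kappa^2\sigma^2}4=\frac{\kappa s}{16}.
$$

By symmetry of $K$, the same bound holds for $|\langle p,a\rangle|$.

Take $a\in K$ with $\langle a,\theta\rangle\ge s$. The optimality condition for $x_1$ reads $\langle p-w+\kappa(\theta+e),a-x_1\rangle\le0$. Since $|a-x_1|\le2$,

$$
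\kappa\langle\theta,a-x_1\rangle\le2|w|+\frac{\kappa s}8+\frac{\kappa s}8 .
$$

If $\langle\theta,x_1\rangle\ge s/2$, we are done. Otherwise the display gives $|w|\ge\kappa s/8$.

Projections are firmly nonexpansive, so $|w|^2\le\kappa\langle w,\theta+e\rangle$. Therefore

$$
\langle w,\theta\rangle\ge|w|\Big(\frac{|w|}\kappa-|e|\Big)\ge\frac{\kappa s^2}{128}=\frac{s^3}{512\sigma^2}.\qquad∎
$$

### B.2 Proof of Lemma 4

Initially $\|\Theta\|_{2,B}^2\le u$. We show that if $\|R\|_{2,B}^2\le E$ and $E\ge q^{10}(D/n+ud\eta^2)$, then Refine returns squared error at most $E/2$. The second hypothesis says that

$$
\frac{d^2+d^{5/4}\sqrt u+u}{n}+ud\eta^2\le\frac{h^2}{q^7}. \tag{4}
$$

Below, "with high probability" means with conditional failure probability at most $T^{-100}$. We use fewer than $T^{20}$ such events in all, and work on their intersection.

Write the mean of a probe as $r(x)=Rx+b(x)$. By (4),

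$$
|b(x)|\le\sqrt u\,\eta\le\sqrt\zeta/q^3,\qquad |r(x)|\le2\sqrt E .
$$

For the current list, let

$$
Q=[r(x_1),\dots,r(x_k)],\qquad H=Q^\top Q,\qquad \nu(x)=\min_{|c|\le1}|r(x)-Qc|^2 .
$$

**Step 1: the tests are accurate.** The coordinates of Probe$(x,L)$ are independent, with variance at most $4L/n$. The inner product of two independent probes has mean $\langle r(x),r(x')\rangle$. By (4), its standard deviation is

$$
\lesssim L\sqrt u/n+\sqrt{LE/n}\lesssim L\zeta/q^2 .
$$

With high probability each median has error of this order. Every Gram matrix has at most $q$ rows, so its operator-norm error is at most $L\zeta/2$. Hence

$$
x\text{ accepted}\ \Rightarrow\ \nu(x)\ge4\zeta,\qquad x\text{ rejected}\ \Rightarrow\ \nu(x)<6L\zeta. \tag{5}
$$

**Step 2: fewer than $q$ points are appended.** Let $Q_0=[Rx_1,\dots,Rx_k]$. For an accepted $x$, the distance from $Rx$ to $\{Q_0c:|c|\le1\}$ is at least

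$$
2\sqrt\zeta-(1+\sqrt k)\sqrt u\,\eta\ge\sqrt\zeta .
$$

This forces $(Rx)^\top(Q_0Q_0^\top+\zeta I)^{-1}Rx\ge1$. Otherwise we could write $Rx=Q_0c+\sqrt\zeta\,c'$ with $|c|^2+|c'|^2<1$.

Each appended point therefore at least doubles $\det(I+Q_0Q_0^\top/\zeta)$. Since $\operatorname{rank}R\le2m$ and $|Rx_j|^2\le E=q^3d\zeta$,

$$
2^k\le(1+kq^3d)^{2m}.
$$

This fails at $k=q$ when $C_0$ is large. So the loop ends with an iteration that rejects every candidate.

**Step 3: rejection of the design candidates.** If $\pi\{z:\nu(z)\ge6L\zeta\}>1/L$, then with high probability such a $z$ is drawn with label $L$, and by (5) it is accepted. So at the last iteration this probability is at most $1/L$ for each label $L$.

Also $\nu\le4E=4q^3d\zeta$. Summing over dyadic ranges gives $\mathbb E_\pi\nu(z)\lesssim q\zeta$.

For every vector $w$,

$$
|\langle Rz,w\rangle|\le|Q^\top w|+\big(\sqrt{\nu(z)}+\sqrt u\,\eta\big)|w| .
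$$

Together with (3), this gives, for all $a\in K$ and all $w$,

$$
\langle Ra,w\rangle^2\le|R^\top w|^2=2d\,\mathbb E_\pi\langle Rz,w\rangle^2\lesssim dq\;w^\top(QQ^\top+\zeta I)w. \tag{6}
$$

**Step 4: rejection of the projection candidates.** We claim that at the last iteration, every eigenpair $(\gamma^2,c)$ used in Line 2 satisfies

$$
\|R^\top Qc\|_B\le C_2\,\gamma(\gamma+h). \tag{7}
$$

Fix an iteration. Condition on its list and on $\hat H$, and put $w=Qc$. Since $\|\hat H-H\|_{\rm op}\le\zeta/2$,

$$
\gamma^2\ge\zeta/2,\qquad |w|\le\gamma,\qquad |Q^\top w|=|Hc|\le2\gamma^2 .
$$

By (5), a rejected candidate $x$ with label $1$ therefore satisfies

$$
\langle x,R^\top w\rangle\le2\gamma^2+\big(\sqrt{6\zeta}+\sqrt u\,\eta\big)\gamma<6\gamma^2. \tag{8}
$$

We now decompose Back$(y)$ into signal, symmetric noise and a small remainder. The vector $y$ has mean $w$. Its coordinates are independent, have variance at most $4/n$, and are bounded by $2\sqrt k$.

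Condition on $y$, and let $S_z$ be the centered sum of the terms $y_ir$ over the potential pulls of $z$. The $S_z$ are independent. Each is a sum of independent centered terms bounded by $8\sqrt k$, and has variance at most $4n\pi(z)|y|^2$.

By Lemma D.2, we can couple each $S_z$, independently, to a centered Gaussian $G_z$ of equal variance with $\mathbb E[(S_z-G_z)^2\mid y]\lesssim k$. Then

$$
\mathrm{Back}(y)=R^\top w+g+e_1+e_2+e_3,
$$

where

$$
g=\frac{2d}n\sum_zG_zz,\qquad e_1=R^\top(y-w),
$$

$$
e_2=2d\,\mathbb E_\pi\big[z\langle y,b(z)\rangle\big],\qquad e_3=\frac{2d}n\sum_z(S_z-G_z)z .
$$

By (3), $\|R\|_F^2\le2dE$, and $|2d\,\mathbb E_\pi[zf(z)]|^2\le2d\,\mathbb E_\pi f^2$ for every real function $f$. Hence

$$
\mathbb E|e_1|^2\lesssim\frac{dE}n,\qquad
\mathbb E|e_2|^2\lesssim du\eta^2\Big(\gamma^2+\frac1n\Big),\qquad
\mathbb E|e_3|^2\lesssim\frac{q^2d^3}{n^2}.
$$

By (4) and $h^2/d\le2\gamma^2$, each of these is $\lesssim\gamma^2h^2$. Similarly,

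$$
\mathbb E|g|^2\lesssim\frac{d^2}n\Big(\gamma^2+\frac un\Big)\lesssim\gamma^2h^2+\frac{h^4}{\sqrt d}\lesssim\gamma(\gamma+h)^3. \tag{9}
$$

Inequality (9) is where the exponent $5/4$ in $D$ is needed.

Set

$$
\sigma^2=C_1\gamma(\gamma+h)^3,\qquad s=C_2\gamma(\gamma+h),\qquad e=e_1+e_2+e_3 .
$$

Choose $C_1$ and then $C_2$ so that, by Markov's inequality,

$$
\mathbb P(|g|>\sigma)\le\tfrac18,\qquad \mathbb P(|e|>s/16)\le\tfrac18,
$$

and so that $\min\{s/2,\ s^3/(512\sigma^2)\}\ge6\gamma^2$. The multiplier in Line 2 of Algorithm 1 is exactly $\kappa=s/(4\sigma^2)$.

The law of $g$ is symmetric and $P_K$ is odd. So $\langle P_K(\kappa g),R^\top w\rangle\ge0$ with probability at least $1/2$.

Suppose that (7) fails. By Lemma 3 with $\theta=R^\top w$, each candidate for this eigenpair violates (8) with probability at least $1/4$. With high probability, one of them does and is accepted. This proves the claim.

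**Step 5: the final list approximately spans $RK$.** Fix $a\in K$ and let $\psi=Q^\top Ra$. For $\lambda>0$, define the ridge objective

$$
\rho_\lambda=\min_c\big\{|Ra-Qc|^2+\lambda|c|^2\big\}.
$$

It has the two standard expressions

$$
\rho_\lambda=\lambda(Ra)^\top(QQ^\top+\lambda I)^{-1}Ra=|Ra|^2-\psi^\top(H+\lambda I)^{-1}\psi .
$$

By (6), $\rho_\zeta\lesssim dq\zeta=qh^2$.

Let $\Gamma=\hat H+\zeta I$ and $A=H+\zeta I$. By (7), we can write

$$
\psi=\Gamma\xi+h\,\Gamma^{1/2}\xi\qquad\text{with }|\xi|^2\lesssim q .
$$

We have $\rho_{h^2}-\rho_\zeta=\psi^\top M\psi$, where $M=(h^2-\zeta)A^{-1}(H+h^2I)^{-1}$. This matrix is positive semidefinite, with $M\preceq A^{-1}$ and $M\preceq h^2A^{-2}$.

Since $\|\Gamma-A\|_{\rm op}\le\zeta/2$, we have $\|A^{-1}\Gamma\|_{\rm op}\le\frac32$ and $\Gamma\preceq\frac32A$. Therefore

$$
\psi^\top M\psi\le2h^2|A^{-1}\Gamma\xi|^2+2h^2\,\xi^\top\Gamma^{1/2}A^{-1}\Gamma^{1/2}\xi\lesssim qh^2 .
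$$

So $\rho_{h^2}\lesssim qh^2$. In other words,

$$
\text{for every }a\in K\text{ there is }c\text{ with }|Ra-Qc|^2\lesssim qh^2\text{ and }|c|^2\lesssim q. \tag{10}
$$

**Step 6: the output.** By Hoeffding's inequality and (4), with high probability

$$
\|Y-Q\|_F^2\lesssim ku\log T/n\le h^2 .
$$

Let $\Pi$ be the orthogonal projector onto the column space of $Y$. Then (10) gives $\max_{a\in K}|(I-\Pi)Ra|^2\lesssim qh^2$.

Every matrix $M$ satisfies

$$
\|M\|_{2,B}^2\le\operatorname{rank}(M)\max_{a\in K}|Ma|^2 .
$$

To see this, let the columns of $U$ be an orthonormal basis of the range of $M$. Then $|(Ma)_i|\le|U_i|\,|Ma|$, and $\sum_i|U_i|^2=\operatorname{rank}(M)$. It follows that

$$
\|(I-\Pi)R\|_{2,B}^2\lesssim mqh^2\le E/q .
$$

For a unit vector $w$, the variance and bias bounds of Step 4 give

$$
\mathbb E|\mathrm{Back}(w)-R^\top w|^2\lesssim d^2/n+du\eta^2\le h^2/q^7 .
$$

By Lemma D.4, with high probability $\|\sum_jw_jv_j^\top-\Pi R\|_F^2\lesssim h^2$. Since $\|\cdot\|_{2,B}\le\|\cdot\|_F$, the squared error before the final projection is $O(E/q)$.

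Because $\Theta\in\mathcal M$, that projection at most doubles the error. For large $C_0$, the squared error is then at most $E/2$.

**Step 7: the number of sweeps.** Each iteration, and the output line, consists of a constant number of batches within which no pull depends on another's reward. In particular, all tests of an iteration form one batch.

A test with label $L$ uses $O(q^3n/L)$ expected pulls per user. There are $O(q)$ labels, $O(qL)$ design candidates with label $L$, and $O(q^2)$ projection candidates. So each batch uses $O(q^5n)$ expected pulls per user.

By a Chernoff bound, with high probability no user exceeds this order, and the batch fits in $O(q^5n)$ sweeps. There are at most $q$ iterations per call and at most $1+\log_2n\le q$ calls. The total is $O(q^7n)\le q^8n$. ∎

## Appendix C: Proof of Theorem 2

Define

$$
g_i(\phi)=\max_{\phi'\in\Phi}\langle\theta_i,\mu_{\phi'}-\mu_\phi\rangle,\qquad A_i(\delta)=\{\phi:g_i(\phi)\le\delta\}.
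$$

Some point of $\Phi$ is within $1/T$ of $\theta_i$. So playing $\phi$ for user $i$ has expected regret at most $g_i(\phi)+2/T+2\epsilon_*$. It suffices to bound the expected sum of the gaps $g_i$.

A sweep lasts at least $u$ rounds. If $\delta_\ell\le\Delta$, the horizon therefore ends during Line 1 of level $\ell$. Thus there are $O(\log T)$ levels. Every level that begins has $\delta_\ell>\Delta/4$, and every level that reaches Line 2 has $\delta_\ell>\Delta$ and $n_\ell\le T$.

**Estimation error.** By Hoeffding's inequality and a union bound over $\Phi$ and the $m$ vectors, with probability at least $1-T^{-5}$,

$$
|\langle\theta_i,\hat\mu_\phi-\mu_\phi\rangle|\le\eta_\ell-\epsilon_*\qquad\text{for all }i,\phi .
$$

Lemma 4 then applies to each of the at most $m$ groups. The probability of any failure at any level is at most $1/T$, which contributes $O(1)$ regret.

Otherwise, put $\mathrm{err}_i=\max_{\phi\in B_i^\ell}|\langle\hat\theta_i,\hat\mu_\phi\rangle-\langle\theta_i,\mu_\phi\rangle|$. The definitions of $n_\ell$ and $\Delta$, with $\delta_\ell>\Delta$, give

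$$
\sum_i\mathrm{err}_i^2\lesssim q^{11}\big(D/n_\ell+ud\epsilon_*^2\big)\lesssim q^{-3}u\Delta\delta_\ell .
$$

Hence at most $U_\ell/2$ users have $\mathrm{err}_i>\delta_\ell/8$.

**Induction over levels.** Call user $i$ *good at level $\ell$* if

$$
A_i(\delta_\ell/4)\subseteq S_i^{\ell,-}\subseteq A_i(\delta_\ell)\subseteq S_i^{\ell,+}\subseteq A_i(3\delta_\ell).
$$

If $A_i(\delta_\ell)\subseteq B_i^\ell$ and $\mathrm{err}_i\le\delta_\ell/8$, then $|\hat g_i-g_i|\le\delta_\ell/4$ on $B_i^\ell$, so $i$ is good.

We claim that $A_i(\delta_\ell)\subseteq B_i^\ell$ for all but at most $U_\ell/2$ users. This holds at level one. Suppose it holds through level $\ell$. Then at most $U_s$ users are not good at each level $s\le\ell$.

The choice $B_i^{\ell+1}=A_i(\delta_\ell)$ uses at most $m$ distinct sets and is therefore feasible in Line 4. Whichever feasible sets the algorithm chooses:

- $A_i(\delta_{\ell+1})\subseteq B_i^{\ell+1}$ for all but at most $2U_\ell=U_{\ell+1}/2$ users;
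- for each $s\le\ell$, $B_i^{\ell+1}\subseteq A_i(3\delta_s)$ for all but at most $2U_s$ users.

The first statement completes the induction. Since all gaps are at most $2=\delta_1$, the second gives

$$
\sum_i\max_{\phi\in B_i^{\ell+1}}g_i(\phi)\le3u\delta_\ell+\sum_{s=2}^{\ell}2U_s\cdot3\delta_{s-1}\le3u\delta_\ell+24\ell u\Delta .
$$

**Summing the regret.** At any level $\ell$ that begins with no earlier failure, the sum over users of the largest permitted gap is thus $O(\ell u\delta_\ell)$. A sweep has expected length at most $u(1+\log u)$. By Wald's identity, its expected sum of gaps is $O(q^2u\delta_\ell)$.

The level has at most $2q^8n_\ell$ sweeps, and $u\delta_\ell n_\ell\le T\Delta+2u\le3T\Delta$. Summing over levels,

$$
R(T)\lesssim q^{11}T\Delta+\epsilon_*T+1\lesssim q^{18}\big(\sqrt{DT}+\epsilon_*\sqrt d\,T\big).\qquad∎
$$

## Appendix D: Technical Lemmas

**Lemma D.1 (Sparse optimal design; see [18]).** Let a finite set $B$ span a space of dimension at most $d$. There is a distribution $\pi$ on $O(d\log(2d))$ points of $B$ such that $\Sigma=\mathbb E_\pi zz^\top$ is invertible on that space and $a^\top\Sigma^{-1}a\le2d$ for all $a\in B$.

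**Lemma D.2 (Quadratic transport bound [19, 20]).** Let $S=\sum_jX_j$ be a sum of independent centered real variables with total variance $v>0$. It can be coupled with $G\sim\mathcal N(0,v)$ so that $\mathbb E(S-G)^2\le C\sum_j\mathbb EX_j^4/v$. In particular, if $|X_j|\le b$ for all $j$, then $\mathbb E(S-G)^2\le Cb^2$.

**Lemma D.3 (Two-function hypercontractivity [21]).** Let $x,v$ be independent and uniform on $\{\pm d^{-1/2}\}^d$, and let $0\le\rho\le1$. For all real functions $f,g$,

$$
\mathbb E\Big[f(x)g(v)\prod_{l=1}^d(1+\rho d\,x_lv_l)\Big]\le\big(\mathbb E|f|^{1+\rho}\;\mathbb E|g|^{1+\rho}\big)^{1/(1+\rho)} .
$$

**Lemma D.4 (Metric median).** Let $v_1,\dots,v_n$ be independent with $\mathbb E|v_j-v|^2\le V$. Choose the $v_j$ at the center of the smallest ball containing more than half of them. With probability at least $1-e^{-n/8}$, it is within $6\sqrt V$ of $v$.

*Proof.* By Markov's and Hoeffding's inequalities, with this probability more than half of the points are within $2\sqrt V$ of $v$. The chosen ball then has radius at most $4\sqrt V$ and contains one of those points. ∎
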